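# The Exact Worst-Case Residual Rate of the Constant-Step Extragradient Viscosity Approximation Method for Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the speed of the hybrid extragradient viscosity method when it is applied to a single solvable variational inequality in a Hilbert space. The step size and the Mann parameter are constant, the inner averaging weights are $O(1/n)$, and the viscosity weights are $a/(n+b)$ with $a$ large enough. We prove that the residual of the $n$th iterate is $O(\sqrt{\log n}/n)$ for every $\beta$-inverse-strongly monotone mapping and every step below $\beta$. Without Mann averaging, the same holds for every monotone $L$-Lipschitz mapping and every step below $1/L$. An unconstrained inverse-strongly monotone example in $\ell^2$ attains this order along a subsequence. In the worst case, therefore, the extragradient correction slows Halpern's iteration by a factor of exact order $\sqrt{\log n}$.

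## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, with metric projection $P_C$ and normal cone $N_C$. A mapping $B:C\to H$ is *monotone* if $\langle Bx-By,x-y\rangle\ge0$ on $C$. It is *$\beta$-inverse-strongly monotone* if
$$\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2,\quad\forall x,y\in C.$$
We write $VI(C,B)$ for the set of $u\in C$ such that $\langle Bu,v-u\rangle\ge0$ for all $v\in C$. For $\lambda>0$, the *residual* $\|u-P_C(u-\lambda Bu)\|$ vanishes exactly on this set.

Korpelevich [1] approached the variational inequality by iterating the extragradient mapping $x\mapsto P_C(x-\lambda BP_C(x-\lambda Bx))$. Maingé [2], among others, added a viscosity step to obtain strong convergence. Building on Marino and Xu [3] and Colao, Marino and Xu [4], Jaiboon and Kumam [5] proposed the scheme
$$\begin{gathered}
u_n=T_{r_n}x_n,\qquad y_n=P_C(u_n-\lambda_nBu_n),\\
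k_n=\alpha_nu_n+(1-\alpha_n)P_C(u_n-\lambda_nBy_n),\\
x_{n+1}=\epsilon_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\epsilon_nA)W_nk_n.
\end{gathered}\tag{1.1}$$
Here $T_r$ is the resolvent of an equilibrium problem, $W_n$ is the $W$-mapping of a nonexpansive family, $f$ is a contraction, $A$ is strongly positive, and $B$ is $\beta$-inverse-strongly monotone.

Condition (v) of [5, Theorem 3.1] asks both that $\lambda_n/\beta$ stay in a compact subinterval of $(0,1)$ and that $\lambda_n\to0$. These requirements are incompatible, and we keep the first. The second serves to compare consecutive extragradient steps, and it reflects a real difficulty. For $\lambda<\beta$ the mapping $P_C(I-\lambda B)$ is nonexpansive, but the extragradient mapping need not be [6]. Thus (1.1) applies a correction to a mapping that does not need one, and gives up nonexpansiveness in doing so. We ask what this does to the speed of the method.

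For nonexpansive mappings, Sabach and Shtern [7] and Lieder [8] proved that viscosity and Halpern iterations with suitable weights have residual $O(1/n)$. The unanchored extragradient method has residual $O(n^{-1/2})$ [6, 9]. Yoon and Ryu [10] reached $O(1/n)$ by moving the anchor inside the extragradient step. This rate has since been obtained with constraints [11], with flexible weights [12], and with another placement of the anchor [13]. These accelerated methods evaluate $B$ at different points from (1.1). For the classical arrangement, in which the viscosity step follows a complete extragradient step, the usual Fejér estimate gives $O(n^{-1/2})$ for the best iterate. We know of no earlier accelerated last-iterate bound for it, and of no example separating it from the rate $1/n$.

To isolate the effect of the correction, we take the zero bifunction, $W_n=I$, $\lambda_n=\lambda$ and $\beta_n=\theta\in[0,1)$. Then (1.1) becomes
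$$\begin{gathered}
x_1\in C,\qquad u_n=P_Cx_n,\qquad y_n=P_C(u_n-\lambda Bu_n),\\
v_n=P_C(u_n-\lambda By_n),\qquad k_n=\alpha_nu_n+(1-\alpha_n)v_n,\\
x_{n+1}=\epsilon_n\gamma f(x_n)+\theta x_n+((1-\theta)I-\epsilon_nA)k_n.
\end{gathered}\tag{1.2}$$
For $\alpha_n=O(1/n)$ and $\epsilon_n=a/(n+b)$ with $a$ large enough, Theorem 3.1 gives
$$\|u_n-y_n\|=O\big(\sqrt{\log n}/n\big)$$
over the whole range $0<\lambda<\beta$. When $\theta=0$, it also covers monotone $L$-Lipschitz mappings with $\lambda L<1$. Theorem 3.2 shows that in $\ell^2$ the factor $\sqrt{\log n}$ cannot be reduced, even by passing to larger, slowly varying weights such as $a/(n+b)^p$ with $0<p<1$. Section 4 treats Halpern's weights $1/(n+1)$.

## 2. Preliminaries

We use $K$ and $c$ for positive constants that may change from line to line. They may depend on the data and the parameters, but not on iteration indices. The notation $s\lesssim t$ means $s\le Kt$. Intervals of indices consist of integers.

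**Lemma 2.1** (see [3]). *Let $f:H\to H$ be an $\alpha$-contraction, let $A$ be bounded and linear with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, and let $0<\gamma<\bar\gamma/\alpha$. Then $G=A-\gamma f$ is Lipschitz and strongly monotone with coefficient $\tau=\bar\gamma-\alpha\gamma$.*

**Lemma 2.2** (see [14, 15]). *Let $B:C\to H$ be monotone and Lipschitz. Then $B+N_C$ is maximal monotone. Its resolvent $J=(I+B+N_C)^{-1}$ maps $H$ into $C$ and has fixed point set $VI(C,B)$, and $I-J$ is firmly nonexpansive.*

The next lemma is a case of Chung's lemma; compare [7].

**Lemma 2.3.** *If $a_n\ge0$, $\chi>1$, and $a_{n+1}\le(1-\chi/n)a_n+K/n^2$ for large $n$, then $a_n=O(1/n)$.*

*Proof.* For large $n$, the bound $a_n\le M/n$ passes to $n+1$ whenever $M\ge K/(\chi-1)$. ∎

**Lemma 2.4** (see [16]). *Let $\beta>0$, and suppose that a family of pairs $(p_i,b_i)\in H\times H$ satisfies $\langle b_i-b_j,p_i-p_j\rangle\ge\beta\|b_i-b_j\|^2$ for all $i,j$. Then some $\beta$-inverse-strongly monotone $B:H\to H$ satisfies $Bp_i=b_i$ for all $i$.*

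*Proof.* The assignment $p_i\mapsto p_i-2\beta b_i$ is well defined and nonexpansive. By the Kirszbraun–Valentine theorem it has a nonexpansive extension $T:H\to H$. Take $B=(I-T)/(2\beta)$. ∎

## 3. Main Results

We first prove the upper bound and then show that it is attained.

**Theorem 3.1.** *Let $f,A,\gamma,\tau$ be as in Lemma 2.1, and let $B:C\to H$ satisfy $VI(C,B)\ne\emptyset$. Let the sequences be generated by (1.2), where*

(i) *$\epsilon_n=a/(n+b)$ with $a\tau>1$ and $b\ge0$;*

(ii) *$\alpha_n\in[0,1)$ and $\alpha_n=O(1/n)$.*

*Assume one of the following:*

(a) *$B$ is monotone and $L$-Lipschitz, $0<\lambda<1/L$, and $\theta=0$;*

(b) *$B$ is $\beta$-inverse-strongly monotone, $0<\lambda<\beta$, and $0\le\theta<1$.*

*Then*
$$\|u_n-y_n\|+\|x_{n+1}-x_n\|+\operatorname{dist}(0,Bv_n+N_Cv_n)=O\Big(\frac{\sqrt{\log n}}n\Big),\tag{3.1}$$
*and $\sum_{i\ge n}\|u_i-y_i\|^2=O(1/n)$.*

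*Proof.* Replace $B$ by $\lambda B$. Then the step is $1$ and $B$ is $\kappa$-Lipschitz with $\kappa<1$. In case (b), it is $1/\kappa$-inverse-strongly monotone. Put $\rho=1-\theta$ and
$$\begin{gathered}
\pi_n=x_n-u_n,\qquad g_n=u_n-y_n,\qquad h_n=u_n-v_n,\qquad\delta_n=g_n-h_n=v_n-y_n,\\
\nu_n=h_n-By_n,\qquad w_n=Bv_n+\nu_n,\qquad s_n=x_n-x_{n+1}.
\end{gathered}$$
The projections give $\pi_n\in N_Cu_n$, $g_n-Bu_n\in N_Cy_n$ and $\nu_n\in N_Cv_n$. Define
$$e_n=\langle\nu_n,\delta_n\rangle\ge0,\qquad E_n=\|\delta_n\|^2+2e_n.$$
This is the error by which Monteiro and Svaiter [17] measure an extragradient step against a proximal step. Since $\langle g_n-Bu_n,\delta_n\rangle\le0$, we have
$$\|\delta_n\|^2+e_n\le\langle Bu_n-By_n,\delta_n\rangle,\qquad E_n\le\|Bu_n-By_n\|^2\le\kappa^2\|g_n\|^2.\tag{3.2}$$
In particular,
$$(1-\kappa)\|g_n\|\le\|h_n\|\le2\|g_n\|,\qquad\|w_n-h_n\|\le\kappa\|\delta_n\|,\qquad\|w_n\|\le3\|g_n\|.\tag{3.3}$$
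Let $t_n=(\|\pi_n\|^2+\|g_n\|^2+n^{-2})^{1/2}$ and $\omega_n=\rho\alpha_nh_n+\epsilon_nA(x_n-k_n)$. The scheme reads
$$x_{n+1}=\theta x_n+\rho v_n-\epsilon_nGx_n+\omega_n,\qquad\|\omega_n\|\lesssim t_n/n.\tag{3.4}$$
The rest of the proof has five steps.

**Step 1.** We claim that there is a bounded sequence $\{\xi_n\}$ with $\|\xi_{n+1}-\xi_n\|\lesssim1/n$ such that
$$\|x_n-\xi_n\|^2+\sum_{i\ge n}t_i^2\lesssim\frac1n,\qquad\|\pi_n\|\lesssim\frac1n,\qquad s_n=\rho h_n+O(1/n).\tag{3.5}$$

As Yoon and Ryu [18] do for other schemes, we compare with an anchored proximal iteration. Put
$$S_n=I-\rho(I-J)-\epsilon_nG,\qquad\xi_1=x_1,\qquad\xi_{n+1}=S_n\xi_n.$$
For $z=x-x'$ and $q=(I-J)x-(I-J)x'$, Lemmas 2.1 and 2.2 give
$$\begin{aligned}
\|S_nx-S_nx'\|^2&\le(1-2\tau\epsilon_n+K\epsilon_n^2)\|z\|^2-\rho\|q\|^2+K\epsilon_n\|z\|\|q\|\\
&\le(1-2\tau\epsilon_n+K\epsilon_n^2)\|z\|^2.
\end{aligned}$$
Fix $\chi\in(1,a\tau)$. Then $S_n$ is $(1-\chi/n)$-Lipschitz for large $n$. Since $S_np=p-\epsilon_nGp$ for $p\in VI(C,B)$, the sequence $\{\xi_n\}$ is bounded. Hence
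$$\|\xi_{n+1}-\xi_n\|\le(1-\chi/n)\|\xi_n-\xi_{n-1}\|+K/n^2.$$
By Lemma 2.3, $\xi_{n+1}-\xi_n=O(1/n)$, and so $q_n:=\xi_n-J\xi_n=O(1/n)$.

Write $\zeta_n=J\xi_n$ and $D_n=x_n-\xi_n$, and drop the index $n$. Adding the inequalities
$$\langle By-q,y-\zeta\rangle\ge0,\qquad\langle h-By,v-\zeta\rangle\ge0,\qquad\langle Bu-g,\delta\rangle\ge0$$
gives $\langle h-q,v-\zeta\rangle\ge\langle g-q,\delta\rangle-\kappa\|g\|\|\delta\|$. Since $u-\xi=(v-\zeta)+(h-q)$, it follows that
$$\|u-\xi\|^2-\|v-\zeta\|^2\ge\|g-q\|^2-\kappa^2\|g\|^2.$$
Also $\langle\pi,u-\zeta\rangle\ge0$, so $\|D\|^2\ge\|u-\xi\|^2+\|\pi\|^2-2\langle\pi,q\rangle$. Therefore
$$\|v_n-\zeta_n\|^2\le\|D_n\|^2-ct_n^2+K/n^2.$$
By convexity, a bound of the same form holds for $D_n'=\theta D_n+\rho(v_n-\zeta_n)$. Moreover,
$$D_n'=D_n+O(t_n),\qquad D_{n+1}=D_n'-\epsilon_n(Gx_n-G\xi_n)+\omega_n.$$
Expanding the square and using Young's inequality, we obtain for large $n$
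$$\begin{aligned}
\|D_{n+1}\|^2&\le(1-2\tau\epsilon_n+K/n^2)\|D_n\|^2-ct_n^2+K/n^2\\
&\le\Big(1-\frac3{2n}\Big)\|D_n\|^2-ct_n^2+K/n^2.
\end{aligned}\tag{3.6}$$
Lemma 2.3 and summation prove the first part of (3.5). In particular, all the iterates are bounded. Since $\theta u_n+\rho k_n\in C$, we have $\|\pi_{n+1}\|\le\theta\|\pi_n\|+K/n$, which proves the second part. The third follows from (3.4).

**Step 2.** We claim that $E_n$ controls the failure of nonexpansiveness along the orbit. Precisely, let $N$ be large, let $n,m\in[N/8,8N]$ with $|n-m|\le2\sqrt N$, and put
$$\Delta x=x_n-x_m,\qquad\sigma_{n,m}=\langle By_n-By_m,y_n-y_m\rangle\ge0,$$
with the same use of $\Delta$ for the other sequences. Then
$$\|\Delta x\|^2\lesssim1/N,\tag{3.7}$$
$$\|x_{n+1}-x_{m+1}\|^2-\|\Delta x\|^2\le\rho\big(\|\Delta\delta\|^2-\|\Delta g\|^2+2e_n+2e_m-2\sigma_{n,m}\big)+KN^{-2}.\tag{3.8}$$

Step 1 gives (3.7), and also $\|\Delta v\|\lesssim N^{-1/2}$. By (3.4),
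$$x_{n+1}-x_{m+1}=\theta\Delta x+\rho\Delta v+O(N^{-3/2}).$$
As $\|\Delta u\|\le\|\Delta x\|$, the left side of (3.8) is at most $\rho(\|\Delta v\|^2-\|\Delta u\|^2)+KN^{-2}$. Now
$$\|\Delta v\|^2-\|\Delta u\|^2=\|\Delta\delta\|^2-\|\Delta g\|^2-2\langle\Delta h,\Delta y\rangle.$$
Since $\langle\nu_n,y_n-y_m\rangle=\langle\nu_n,v_n-y_m\rangle-e_n\ge-e_n$, we have $\langle\Delta h,\Delta y\rangle\ge\sigma_{n,m}-e_n-e_m$. This proves (3.8).

Because $\Delta s=\rho(\Delta g-\Delta\delta)+O(1/N)$, we also obtain, with $c_0=\rho/4$,
$$\|x_{n+1}-x_{m+1}\|^2-\|x_n-x_m\|^2\le-c_0\|s_n-s_m\|^2+K(E_n+E_m+N^{-2}).\tag{3.9}$$

**Step 3.** We claim that there are a constant $K_1$ and an integer $r$ such that, for large $N$ and every interval $\mathcal I=[p,p']\subset[N/4,4N]$,
$$\sum_{n\in\mathcal I}E_n\le K_1\Big(\Gamma_p+\Gamma_{p'}+\frac{|\mathcal I|}{N^2}\Big),\qquad\text{where }\Gamma_p=\sum_{|i-p|\le r}\|g_i\|^2.\tag{3.10}$$

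*Case (a).* Here $z_n:=u_n-v_{n-1}=O(1/N)$. Put
$$d_n=\big(\|w_{n-1}-g_n\|^2+\|\delta_n\|^2+N^{-2}\big)^{1/2}.$$
We begin with a perturbed form of the residual monotonicity of Cai, Oikonomou and Zheng [9]. Add the inequalities
$$\begin{gathered}
\langle w_{n-1}-Bv_{n-1},v_{n-1}-y_n\rangle\ge0,\qquad\langle g_n-Bu_n,y_n-v_n\rangle\ge0,\\
\langle w_n-Bv_{n-1},v_n-v_{n-1}\rangle\ge0.
\end{gathered}$$
The result is
$$\langle w_{n-1},g_n\rangle-\langle g_n,\delta_n\rangle-\langle w_n,h_n\rangle+\langle w_n-w_{n-1},z_n\rangle+\langle Bu_n-Bv_{n-1},\delta_n\rangle\ge0.$$
The last two terms are $O(d_n/N)$. Twice the sum of the first three equals
$$\|w_{n-1}\|^2-\|w_n\|^2-\|w_{n-1}-g_n\|^2-\|\delta_n\|^2+\|w_n-h_n\|^2.$$
By (3.3) and Young's inequality,
$$cd_n^2\le\|w_{n-1}\|^2-\|w_n\|^2+KN^{-2}.\tag{3.11}$$

This controls $\delta_n$. To control $e_n$, we test monotonicity at the auxiliary point $z=(v_{n-2}+y_n)/2\in C$. Put $d=d_n+d_{n-1}$. The vectors $w_{n-2},g_{n-1},h_{n-1},w_{n-1},g_n,h_n,w_n$ differ from one another by $O(d)$. Hence
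$$v_{n-2}-y_n=h_{n-1}+g_n+O(1/N)=w_{n-2}+w_n+O(d),\qquad z-u_n=O(d).$$
Add the inequalities
$$\langle w_{n-2}-Bz,v_{n-2}-z\rangle\ge0,\qquad\langle Bv_n-Bz,v_n-z\rangle\ge0,\qquad\langle\nu_n,v_n-v_{n-2}\rangle\ge0$$
with weights $2,2,1$. This gives
$$\langle w_{n-2}-w_n,v_{n-2}-y_n\rangle+2\langle Bv_n-Bz,\delta_n\rangle+e_n\ge0.$$
By (3.2), $\langle Bv_n-Bz,\delta_n\rangle\le\langle By_n-Bu_n,\delta_n\rangle+Kd^2\le-e_n+Kd^2$. Thus
$$e_n\le\|w_{n-2}\|^2-\|w_n\|^2+K(d_n^2+d_{n-1}^2).$$
Summing this and (3.11) proves (3.10) with $r=2$.

*Case (b).* Let $l$ be a large integer, to be chosen in terms of $\kappa$ and $\rho$, with $\rho2^l\ge1$. Put $r=4^l$ and $\mathcal E=\sum_{n\in\mathcal I}E_n$. We write $R$ for any quantity of the form $K(l)(\Gamma_p+\Gamma_{p'}+|\mathcal I|N^{-2})$.

Let $g,h,\delta\in\ell^2(\mathbb Z;H)$ be the corresponding sequences on $\mathcal I$, extended by zero. Let $(Uz)_n=z_{n-1}$, and put
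$$M_j=\frac1j\sum_{i=1}^jU^i,\qquad Q_j=M_j^*M_j,\qquad\text{so that }0\le Q_j\le I.$$
For $|i|\le r$, sum (3.8) over $n\in\mathcal I$ with $m=n-i$. The left side telescopes and is at least $-\|x_p-x_{p-i}\|^2\ge-R$. Truncating the sequences changes only terms whose indices are within $r$ of an endpoint, so by (3.2) it costs at most $R$. Hence
$$\|g-U^ig\|^2+2\sum_{n\in\mathcal I}\sigma_{n,n-i}\le\|\delta-U^i\delta\|^2+4\sum_{n\in\mathcal I}e_n+R\le4\mathcal E+R.\tag{3.12}$$
For $j\le r$, average the first inequality over $i=i_1-i_2$ with $1\le i_1,i_2\le j$. We get
$$\langle(I-Q_j)g,g\rangle+\langle Q_j\delta,\delta\rangle\le\mathcal E+R.$$
The left side equals $\|g-Q_jh\|^2+\langle(Q_j-Q_j^2)h,h\rangle$. Using also $h=g-\delta$, we conclude that
$$\|g-Q_jh\|^2\le\mathcal E+R,\qquad\langle(I-Q_j)h,h\rangle\le4\mathcal E+R.\tag{3.13}$$

Now let $2^l\le j\le r$ and $z=y_n+(y_{n-j}-y_n)/(\rho j)\in C$. Monotonicity along this segment and inverse-strong monotonicity give
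$$\sigma_{n,n-j}\ge\rho j\langle Bz-By_n,z-y_n\rangle\ge\rho j\|Bz-By_n\|^2.$$
So (3.2) yields $\sqrt{E_n}\le\kappa\|u_n-z\|+(\sigma_{n,n-j}/(\rho j))^{1/2}$. By (3.5),
$$u_n-z=g_n-\frac1j\sum_{i=1}^jh_{n-i}-\frac{g_n-g_{n-j}}{\rho j}+O(1/N).$$
Taking $\ell^2$ norms over $\mathcal I$ and using (3.12) and (3.13), we find
$$\sqrt{\mathcal E}\le\Big(\kappa+\frac4{\sqrt{\rho j}}\Big)\sqrt{\mathcal E}+\|(M_j-Q_j)h\|+\sqrt R.\tag{3.14}$$

We choose $j$ by a square function estimate of a kind familiar in ergodic theory [19]. The Fourier multiplier of $M_j$ is $m_j(t)=j^{-1}\sum_{k=1}^je^{-\mathrm ikt}$, where $|t|\le\pi$. It satisfies $|1-m_j(t)|\le j|t|$ and $|m_j(t)|\le\min\{1,\pi/(j|t|)\}$. Therefore, with absolute constants,
$$\sum_{j=2^{l+1},2^{l+2},\dots,2^{2l}}\big|m_j-|m_j|^2\big|^2\lesssim\min\{1,r^2t^2\}\lesssim1-|m_r|^2.$$
For the last inequality, use $|m_r|\le1/2$ when $r|t|\ge2\pi$. Otherwise, keep the terms with $r/4\le|k-k'|\le r/2$ in the identity $1-|m_r|^2=r^{-2}\sum_{k,k'}(1-\cos((k-k')t))$.

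By Plancherel's theorem and (3.13), one of these $l$ values of $j$ satisfies $\|(M_j-Q_j)h\|^2\le K\mathcal E/l+R$, with $K$ absolute. Fix $l$ so large that $\kappa+4(\rho2^l)^{-1/2}+(K/l)^{1/2}<1$. Then (3.14) proves (3.10).

**Step 4.** Put $X_j(n)=\|x_n-x_{n-j}\|^2/j^2$. Suppose that $N$ is large and that $\Lambda\ge0$ satisfies
$$\sum_{n\in\mathcal I}E_n\le\Lambda+K_1|\mathcal I|N^{-2}\quad\text{for all intervals }\mathcal I\subset[N/2,N].\tag{3.15}$$
We claim that, for every power of two $j$ with $1\le j\le\sqrt N$,
$$X_j(N)\lesssim\frac\Lambda{j^2}+\frac{\log N}{N^2},\tag{3.16}$$
with a constant independent of $j$ and $\Lambda$.

Sum (3.9) over the pairs $(i,i-j)$ with $n-j\le i<n$. By the Cauchy–Schwarz inequality and the parallelogram law,
$$\sum_i\|s_i-s_{i-j}\|^2\ge\frac{\|x_n-2x_{n-j}+x_{n-2j}\|^2}j=2j\big(X_j(n)+X_j(n-j)-2X_{2j}(n)\big).$$
With $\varphi=(j-2c_0)/(j+2c_0)\in(0,e^{-2c_0/j}]$, we obtain
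$$X_j(n)\le\varphi X_j(n-j)+(1-\varphi)X_{2j}(n)+\frac K{j^2}\sum_{i=n-2j}^{n-1}(E_i+N^{-2}).\tag{3.17}$$
Let $V_j$ be the maximum of $X_j(n)$ over $N-j\sqrt N/8\le n\le N$. Starting from such an $n$, iterate (3.17) $m=\lfloor\sqrt N/8\rfloor$ times. All indices stay in $[N/2,N]$, and three kinds of terms arise.

- The terms containing $X_{2j}$ contribute at most $V_{2j}$.
- By (3.7), the initial term is $\varphi^mX_j(n-mj)\lesssim e^{-2c_0m/j}/(Nj^2)\lesssim1/(Nm^2)\lesssim N^{-2}$.
- Arrange the error terms in groups of $j$ successive iterations. Each group covers an interval of length at most $2j^2$, with multiplicity at most two. The weights of the groups decrease geometrically, with ratio at most $e^{-2c_0}$. By (3.15), the total is $\lesssim\Lambda/j^2+N^{-2}$.

Thus $V_j\le V_{2j}+K(\Lambda/j^2+N^{-2})$. For the first power of two $j$ exceeding $\sqrt N$, (3.7) gives $V_j\lesssim N^{-2}$. Summing over the $O(\log N)$ scales proves (3.16).

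**Step 5.** We claim that $\|g_n\|^2\lesssim n^{-2}\log n$.

For $0<\eta\le1$, put
$$\psi(n)=\frac{\log n+\eta n}{n^2},\qquad Y=\sup_{n\ge2}\frac{\|g_n\|^2}{\psi(n)}.$$
By (3.5), $Y$ is finite. Let $j>2r$ be a power of two. The constants below are independent of $j$ and $\eta$, and the indices $n,N$ exceed a threshold that depends on $j$ but not on $\eta$.

By Step 3, (3.15) holds with $\Lambda=KY\psi(N)$. So Step 4 gives
$$X_j(n)\lesssim(Y/j^2+1)\psi(n).\tag{3.18}$$
Take any interval $\mathcal I\subset[N/4,4N]$ of length $j^4$. Summing (3.9) with $m=n-1$ and using (3.10), we get
$$\sum_{n\in\mathcal I}\|s_n-s_{n-1}\|^2\lesssim(Y+j^4)\psi(N).$$
Split $\mathcal I$ into $j^3$ blocks of length $j$. On one block $[n-j,n-1]$, the corresponding sum is $\lesssim(Y/j^3+j)\psi(N)$. Hence $\|s_i-s_{i'}\|^2\lesssim(Y/j^2+j^2)\psi(N)$ for $i,i'$ in that block. The mean of the $s_i$ over the block has squared norm $X_j(n)$. By (3.3), (3.5) and (3.18), a middle index $p$ of the block therefore satisfies
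$$\Gamma_p\lesssim(Y/j^2+j^2)\psi(N).$$

Every interval in $[N/2,N]$ can thus be enlarged by at most $j^4$ indices on each side so that both endpoints satisfy this bound. Applying (3.10) to the enlarged interval shows that (3.15) holds with $\Lambda=K(Y/j^2+j^4)\psi(N)$. Now use (3.16) at scale $1$, where $X_1(N)=\|s_{N-1}\|^2$. Together with (3.3) and (3.5), it gives
$$\|g_n\|^2\le K_2(Y/j^2+j^4)\psi(n),\qquad n\ge n_0(j).$$
Fix $j$ with $j^2\ge2K_2$. Then
$$Y\le\frac Y2+K_2j^4+\max_{2\le n\le n_0(j)}\frac{n^2\|g_n\|^2}{\log n}.$$
So $Y$ is bounded independently of $\eta$, and letting $\eta\to0$ proves the claim. The theorem follows from (3.3) and (3.5). ∎

The last assertion of Theorem 3.1 shows that the root mean square residual over $[n,2n]$ is $O(1/n)$. The logarithm can therefore appear only at exceptional iterates. The next theorem shows that it does appear. A logarithmic gap between last and averaged iterates is also known for the subgradient method [20].

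**Theorem 3.2.** *Let $0<\lambda<\beta$ and $0\le\theta<1$. Suppose that*

(i) *$\epsilon_n\in(0,1-\theta)$, $\epsilon_n\to0$, $\epsilon_{n+1}/\epsilon_n\to1$ and $\liminf n\epsilon_n>0$;*

(ii) *$\alpha_n\in[0,1)$ and $\alpha_n\to0$.*

*Then there are a $\beta$-inverse-strongly monotone mapping $B$ on $C=H=\ell^2$ with $B0=0$ and a point $u\in\ell^2$ such that (1.2), with $A=I$, $\gamma=1$, $f\equiv u$ and $x_1=u$, satisfies*
$$\limsup_{n\to\infty}\frac n{\sqrt{\log n}}\,\|u_n-y_n\|>0.$$

*Proof.* By scaling, assume that $\lambda=1<\beta$. Put $\rho=1-\theta$ and $\rho_n=(\rho-\epsilon_n)(1-\alpha_n)$. Then $0<\rho_n\le1$ and $\rho_n\to\rho$. Call a point $u$, together with sequences $x_n,y_n,g_n,h_n$ in a Hilbert space, an *orbit* if
$$x_1=u,\qquad y_n=x_n-g_n,\qquad x_{n+1}=\epsilon_nu+(1-\epsilon_n)x_n-\rho_nh_n.\tag{3.19}$$
Its *nodes* are the labelled pairs $\mathsf X_n=(x_n,g_n)$, $\mathsf Y_n=(y_n,h_n)$ and $\mathsf O=(0,0)$. Give $\mathsf X_n$ and $\mathsf Y_n$ weight $n^{-2}$, and give $\mathsf O$ weight $0$. For two different nodes $(p,b)$ and $(p',b')$, let $w$ be the sum of their weights, and define their *slack* by
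$$\Phi=\langle b-b',p-p'\rangle-\beta\|b-b'\|^2.$$
If all slacks are nonnegative, Lemma 2.4 provides $B$ with $B0=0$, $Bx_n=g_n$ and $By_n=h_n$. The orbit is then generated by (1.2), and its residual is $\|g_n\|$.

Scalar multiples and orthogonal sums of orbits are orbits. Slacks scale quadratically and add under orthogonal sums. We construct two orbits that together have slack at least $cw$, and a third that has large residuals and slack at least $-w$. Complex spaces are regarded as real Hilbert spaces, and
$$\mathcal D=\{\mu\in\mathbb C:\operatorname{Re}\mu>\beta|\mu|^2\}.$$

**Step 1.** We claim that there is an orbit $\mathcal O_1$ with nonnegative slacks and the following property. For each large $n_0$ there is $c>0$ such that $\Phi\ge cw$, except possibly for the pairs
$$(\mathsf X_n,\mathsf X_m),\quad(\mathsf Y_n,\mathsf Y_m),\qquad n,m\ge n_0,\quad n\ne m.\tag{3.20}$$

Work in $\mathbb C$, with $u=1$, $g_n=\mu x_n$ and $h_n=\mu y_n$. Then
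$$x_{n+1}=\epsilon_n+\big(1-\epsilon_n-\rho_n\mu(1-\mu)\big)x_n,\qquad y_n=(1-\mu)x_n.$$
As polynomials in $\mu$, $x_n$ and $y_n$ have degrees $2n-2$ and $2n-1$. Hence the points $0,x_1,y_1,x_2,\dots$ are distinct for all but countably many $\mu$. Choose such a $\mu\in\mathcal D$ with $\operatorname{Im}\mu>0$, so close to $1/(2\beta)$ that $|1-\rho\mu(1-\mu)|<1$. Every slack then equals $(\operatorname{Re}\mu-\beta|\mu|^2)|p-p'|^2$.

Dividing the recursion by $\epsilon_{n+1}$ shows that
$$x_n/\epsilon_n\to\zeta:=\frac1{\rho\mu(1-\mu)},\qquad y_n/\epsilon_n\to(1-\mu)\zeta.$$
These limits are linearly independent over $\mathbb R$, and $\epsilon_n\ge c/n$. So for $n,m\ge n_0$ we have $|x_n|,|y_n|\ge c/n$ and $|x_n-y_m|\ge c(1/n+1/m)$. Each of the finitely many points with index below $n_0$ has positive distance from the set of all the others. This proves the claim.

**Step 2.** We claim that there is an orbit $\mathcal O_2$ with $\Phi\ge-Kw$ for all pairs, and with $\Phi\ge cw$ for the pairs (3.20) when $n_0$ is large.

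Put $\tilde\mu(t)=(1-e^{\mathrm it})/(\rho(1-\mu))$. As $t\downarrow0$,
$$\operatorname{Re}\tilde\mu(t)=\frac{t\operatorname{Im}\mu}{\rho|1-\mu|^2}+O(t^2),\qquad|\tilde\mu(t)|^2=O(t^2).$$
Hence $\tilde\mu$ maps some interval $T=[t_0,2t_0]\subset(0,\pi)$ into $\mathcal D$. In $L^2(T;\mathbb C)$ with normalized Lebesgue measure, take
$$u=x_1=0,\qquad x_n(t)=e^{\mathrm int}/n\quad(n\ge2),\qquad g_n=\mu x_n,$$
and define $y_n$ and $h_n$ by (3.19). All four vectors are $O(1/n)$, so $\Phi\ge-Kw$. Moreover, $h_n=\tilde\mu y_n+o(1/n)$.

The numbers $|\int_Te^{\mathrm ikt}|$, $k\ge1$, are less than $1$ and tend to $0$. Therefore $\|x_n-x_m\|^2\ge c(n^{-2}+m^{-2})$ for distinct $n,m\ge2$. Since $\{\mu\}\cup\tilde\mu(T)$ is a compact subset of $\mathcal D$, the pairs (3.20) have slack at least $(c-o(1))w$ as $n_0\to\infty$. This proves the claim.

It follows that, for a small $c_2>0$, the orbit $\mathcal O_1\oplus c_2\mathcal O_2$ satisfies $\Phi\ge cw$ for every pair.

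**Step 3.** If $\epsilon_n>n^{-1/2}$ infinitely often, the orbit just obtained already proves the theorem, because its residual is at least $c\epsilon_n$. Assume therefore that $\epsilon_n\le n^{-1/2}$ for large $n$. We claim that there is an orbit $\mathcal O_3$ with $\Phi\ge-w$ and
$$\|g_N\|\ge c\sqrt{\log N}/N\quad\text{for all large powers of two }N.\tag{3.21}$$

Use the complex $\ell^2$ space indexed by the pairs $(N,j)$ of powers of two with $8j^4\le N$. Let $M$ multiply the coordinate $(N,j)$ by $\mu_j=1/(2\beta+\mathrm ij)$. Then $\langle Mx,x\rangle=2\beta\|Mx\|^2$. Set
$$u=0,\qquad g_n=Mx_n,\qquad h_n=M(y_n+z_n),$$
where the vectors $z_n$, with $\|z_n\|\le1/n$, are chosen below. Every node has the form $(p,M(p+z))$, with $\|z\|^2$ at most its weight. Hence
$$\Phi=\beta\|b-b'\|^2-\langle b-b',z-z'\rangle\ge-\frac{\|z-z'\|^2}{4\beta}\ge-w.$$

The coordinate $\eta_n=x_n(N,j)$ satisfies
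$$\eta_{n+1}=q_n\eta_n-\rho_n\mu_jz_n(N,j),\qquad q_n=1-\epsilon_n-\rho_n\mu_j(1-\mu_j).$$
The intervals $[N-4j^2,N-j^2)\subset[N/2,N)$ are pairwise disjoint as $(N,j)$ varies. For $n$ in such an interval, let $z_n$ be supported on the coordinate $(N,j)$ and have norm $1/n$. Choose its argument so that
$$|\eta_{n+1}|=|q_n||\eta_n|+\rho_n|\mu_j|/n.$$
For all other $n$, let $z_n=0$.

For large $N$ and $N/2\le n<N$, we have $\rho_n\ge\rho/2$ and $\epsilon_n\le j^{-2}$. Thus $|q_n|\ge\operatorname{Re}q_n\ge1-(2\beta+2)/j^2$. If $j^2\ge4\beta+4$, it follows that
$$|g_N(N,j)|=|\mu_j\eta_N|\ge3j^2\,\frac{\rho|\mu_j|^2}{2N}\Big(1-\frac{2\beta+2}{j^2}\Big)^{4j^2}\ge\frac cN.$$
There are at least $c\log N$ such values of $j$, which proves (3.21).

**Step 4.** For a small $c_3>0$, every slack of $\mathcal O_1\oplus c_2\mathcal O_2\oplus c_3\mathcal O_3$ is nonnegative, and this orbit satisfies (3.21). Its space is separable and infinite-dimensional, so it is isometric to $\ell^2$. Lemma 2.4 completes the proof. ∎

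A constant mapping is an $\alpha$-contraction for every $\alpha\in(0,1)$. So if $\epsilon_n=a/(n+b)<1-\theta$ with $a>1$ and $\alpha_n=O(1/n)$, the example satisfies the hypotheses of Theorem 3.1(b), and also those of Theorem 3.1(a) when $\theta=0$. The order in (3.1) is therefore exact in both cases.

## 4. Application to Halpern's Iteration

Halpern's weights correspond to the borderline value $a\tau=1$. The same rate holds for them.

**Corollary 4.1.** *Let $B:C\to H$ be monotone and $L$-Lipschitz with $VI(C,B)\ne\emptyset$, and let $0<\lambda<1/L$. Let $x_1=u\in C$ and*
$$y_n=P_C(x_n-\lambda Bx_n),\qquad v_n=P_C(x_n-\lambda By_n),\qquad x_{n+1}=\frac{u+nv_n}{n+1}.\tag{4.1}$$
*Then $\|x_n-y_n\|=O(\sqrt{\log n}/n)$. For every such $\lambda$ and $L$, there is an example with $C=H=\ell^2$ and $B$ $1/L$-inverse-strongly monotone in which $O$ cannot be replaced by $o$.*

*Proof.* This is (1.2) with $\theta=\alpha_n=0$, $\epsilon_n=1/(n+1)$ and $Gx=x-u$, so $G$ is strongly monotone with $\tau=1$. In Theorem 3.1, the strict inequality $a\tau>1$ was needed only to estimate $\{\xi_n\}$. Define instead
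$$\xi_1=u,\qquad\xi_{n+1}=\frac{u+nJ\xi_n}{n+1}.$$
This sequence is bounded. Lieder's theorem [8], which holds for every nonexpansive $J$ with a fixed point $p$, gives $\|\xi_n-J\xi_n\|\le2\|u-p\|/n$. Hence $\xi_{n+1}-\xi_n=O(1/n)$ and $\xi_{n+1}=S_n\xi_n+O(n^{-2})$. In the recursion for $D_n$, this last error can be absorbed into $\omega_n$. So (3.6) holds, and the rest of the proof is unchanged. The example is given by Theorem 3.2. ∎

**Remark 4.2.** Suppose that $B$ is $\beta$-inverse-strongly monotone and $\lambda<\beta$. If the correction is omitted from (4.1), so that $v_n=y_n$, then [8] gives residual $O(1/n)$. The correction thus costs a factor of exact order $\sqrt{\log n}$ in the worst case.

If instead $Bx_n$ is replaced by $Bv_{n-1}$ in the definition of $y_n$, one obtains the extra anchored gradient method. Its residual is $O(1/n)$ for suitable steps [10, 11]. The two evaluation points differ by only $O(1/n)$, yet Corollary 4.1 shows that the choice between them changes the worst-case order.

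**Remark 4.3.** We make no claim about (1.1) with a nontrivial bifunction or $W$-mapping, or with variable $\lambda_n$ or $\beta_n$. We also do not know whether Theorem 3.1(a) extends to $\theta>0$, or whether the logarithm can be removed in a fixed finite dimension.
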